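\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{re}[theorem]{Remark}
\newtheorem{no}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{{\rm id}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Approximation numbers versus Gelfand and\\ Kolmogorov numbers: the sharp comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}\, For the classical Sobolev embeddings, the approximation numbers have the order of the larger of the Gelfand and Kolmogorov numbers. We determine how far this rule extends. For decay exponents above $1/2$ it holds, up to a logarithm, for every operator from $L_{p_1}$ to $L_{p_2}$, $1<p_1\le2\le p_2<\infty$. It fails by the largest possible factor $\sqrt n$ for a Sobolev embedding restricted to a suitable subspace. We deduce the sharp loss for operators between subquotients of $L_p$-spaces, and we find all possible triples of decay exponents.

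\section{Introduction}

The approximation, Gelfand and Kolmogorov numbers $a_n$, $c_n$, $d_n$ of most Sobolev embeddings are known up to constants. These results rest on the finite-dimensional estimates of Kashin \cite{Ka77} and Gluskin \cite{Gl83}, see \cite{Pin85}. For Besov and Triebel-Lizorkin spaces with polynomial weights, the approximation numbers were found by Skrzypczak \cite{Sk05} (with the corrigendum \cite{SV09}), and the other two sequences by Zhang and Fang \cite{ZF}, see also \cite{ZFH}. Zhang and Fang also compare the three sequences. Apart from some limiting values of the parameters, their list shows that
\begin{equation}\label{rule}
a_n\sim\max(c_n,d_n).
\end{equation}
This relation is obtained by computing the three sequences separately, which does not explain why it holds.

The relation has a simple meaning. Gelfand numbers describe methods with linear measurements and arbitrary reconstruction, and Kolmogorov numbers those with arbitrary measurements and linear reconstruction. So (\ref{rule}) says that if either half of a method can be made linear, then both halves can be made linear at once. For a general operator one has the classical inequalities
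\begin{equation}\label{class}
\max(c_n,d_n)\le a_n\le(1+\sqrt n)\min(c_n,d_n),
\end{equation}
see \cite{Pie87}, and \cite{KU26,Ul24} for recent accounts. The factor $\sqrt n$ is needed in each of the two upper bounds. However, the standard examples \cite{KU26} are two different Sobolev embeddings, and both satisfy (\ref{rule}). By theorems of Kwapie\'n and Maurey, (\ref{rule}) holds for operators from a space of type 2 into a space of cotype 2, cf.\ \cite{GKS87}. It cannot hold for all operators, since Enflo's theorem \cite{En73} yields compact operators which are not approximable.

We show that, for decay exponents above $1/2$ and up to a logarithm, the rule is a general property of operators $X\to Y$ with $X^*$ and $Y$ of type 2. This covers the Kashin range $1<p_1<2<p_2<\infty$. When $p_1,p_2>2$, the rule does not survive the passage to subspaces. We impose linear constraints on the embeddings of \cite{ZF} which keep the orders of $c_n$ and $d_n$, while $a_n$ grows by a power of $n$. For $p_1=p_2=\infty$ both upper bounds in (\ref{class}) are attained at the same time.

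The construction combines two classical ideas. Gluskin \cite{Gl81} and Szarek \cite{Sz83,Sz86} discovered random spaces on which every operator of moderate norm is close to a scalar, see \cite{MT03}. Enflo \cite{En73} and Davie \cite{Da73} linked blocks of growing dimension and compared the traces of an operator on neighbouring blocks. An operator of small rank can have a large trace, so we compare the Gluskin-Szarek scalars instead. For the positive result we split the operator along the spectrum of a pair of Hilbert norms, and treat each part by random approximation in the manner of \cite{Gl83,GKS87}.

\begin{no}
We write $\alpha_n\lesssim\beta_n$ if $\alpha_n\le C\beta_n$ with $C$ independent of $n$, and $\alpha_n\sim\beta_n$ if the converse holds too. The Euclidean norm is $|\cdot|$, the $\ell_p$-norm is $\|\cdot\|_p$, and $\dist_p$ is the distance in $\ell_p$. The Hilbert-Schmidt norm is $\|\cdot\|_\HS$. Banach spaces may be real or complex.
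\end{no}

\begin{definition}
For a bounded operator $T:X\to Y$ put
\begin{align*}
a_n(T)&=\inf\{\|T-L\|:\ {\rm rank}\,L<n\},\\
c_n(T)&=\inf\{\|T|_M\|:\ M\subset X \text{ closed},\ {\rm codim}\,M<n\},\\
d_n(T)&=\inf\Big\{\sup_{\|x\|\le1}\dist(Tx,E):\ E\subset Y,\ \dim E<n\Big\}.
\end{align*}
For $s\in\{a,c,d\}$, the ideal $\mathscr L^{(s)}_{u,\infty}$ consists of the operators with $s_n(T)\lesssim n^{-1/u}$.
\end{definition}

Each of these sequences is nonincreasing, and satisfies $s_{m+n-1}(S+T)\le s_m(S)+s_n(T)$ and $s_n(RTS)\le\|R\|s_n(T)\|S\|$. For compact $T$ we have, by \cite{Hu74,Pie78},
\begin{equation}\label{dual}
a_n(T^*)=a_n(T),\qquad c_n(T^*)=d_n(T),\qquad d_n(T^*)=c_n(T).
\end{equation}

Sect.~2 contains the statements. In Sect.~3 we construct a random sequence space and estimate the three numbers for its embeddings. The theorems are proved in Sect.~4.

\section{Main results}

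We begin with the positive result. For type and cotype we refer to \cite{Pis86,TJ89}.

\begin{theorem}\label{type}
{\rm(i)} Suppose $X^*$ and $Y$ have type $2$, and $r>\frac12$. If $T:X\to Y$ satisfies $\max(c_n(T),d_n(T))\lesssim n^{-r}$, then
$$a_n(T)\lesssim n^{-r}(\log(n+1))^{r+1}.$$
{\rm(ii)} Suppose $0<r<\frac12$. Then there are $\varepsilon>0$ and $T:X\to Y$, with $X^*$ and $Y$ of type $2$, such that $\max(c_n(T),d_n(T))\lesssim n^{-r}$ and $a_n(T)\ge n^{-r+\varepsilon}$ for infinitely many $n$.
\end{theorem}

Let $w_\alpha(x)=(1+|x|^2)^{\alpha/2}$. As in \cite{ZF}, $A^s_{p,q}(\R^d,w_\alpha)$ is normed by $\|fw_\alpha\,|\,A^s_{p,q}(\R^d)\|$, where $A=B$, or $A=F$ and $p<\infty$.

\begin{theorem}\label{sob}
Suppose $2\le p_1\le p_2\le\infty$, $1\le q_1,q_2\le\infty$, $\alpha>0$ and $\delta=s_1-s_2-d(\frac1{p_1}-\frac1{p_2})>0$. Let $\mu=\min(\alpha,\delta)$. Put $\theta=\frac{1/p_1-1/p_2}{1/2-1/p_2}$ if $p_1<p_2$, and $\theta=0$ if $p_1=p_2$. Assume that
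$${\rm(a)}\quad\mu>\frac d{p_2}\theta,\qquad\qquad{\rm(b)}\quad\mu\ne d\Big(\frac12-\frac1{p_1}\Big).$$
Then $A^{s_2}_{p_2,q_2}(\R^d)$ has a closed subspace $Z$ such that the embedding
\begin{equation}\label{emb}
A^{s_1}_{p_1,q_1}(\R^d,w_\alpha)\cap Z\hookrightarrow Z
\end{equation}
satisfies
\begin{enumerate}
\item[{\rm(i)}] $c_n\sim n^{-\frac\mu d}$ and $d_n\sim n^{-\frac\mu d-\frac1{p_1}+\frac1{p_2}}$,
\item[{\rm(ii)}] $a_n\sim n^{-\frac\mu d+\frac12-\frac1{p_1}}$ if $\mu>d(\frac12-\frac1{p_1})$,
\item[{\rm(iii)}] $a_n\sim1$ if $\mu<d(\frac12-\frac1{p_1})$.
\end{enumerate}
\end{theorem}

\begin{re}
In the cases covered by \cite{ZF}, the orders in {\rm(i)} are those of the full embedding, for which $a_n\sim c_n$. For $p_1=p_2=\infty$ and $\mu>d/2$, the restricted embedding has
$$a_n\sim\sqrt n\,c_n\sim\sqrt n\,d_n.$$
For every $0<r<1/2$, part {\rm(iii)} gives a non-approximable operator with $c_n\sim d_n\sim n^{-r}$. By (\ref{class}) there is no such operator for $r>1/2$.
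\end{re}

The two theorems lead to the sharp loss on the whole $L_p$-scale. For $1<p<\infty$, let $SQ_p$ be the class of spaces isomorphic to a quotient of a subspace of an $L_p$-space. We set
$$\gamma(p_1,p_2)=\begin{cases}\min\big(|\frac1{p_1}-\frac12|,\,|\frac1{p_2}-\frac12|\big)&\text{if }(p_1-2)(p_2-2)>0,\\ 0&\text{otherwise.}\end{cases}$$

\begin{theorem}\label{sq}
Suppose $1<p_1,p_2<\infty$ and $r>\frac12$, and let $\gamma=\gamma(p_1,p_2)$.
\begin{enumerate}
\item[{\rm(i)}] If $X\in SQ_{p_1}$, $Y\in SQ_{p_2}$ and $T:X\to Y$ satisfies $\max(c_n,d_n)\lesssim n^{-r}$, then $a_n\lesssim n^{-r+\gamma}$, with the additional factor $(\log(n+1))^{r+1}$ when $p_1<2<p_2$.
\item[{\rm(ii)}] There are such $X$, $Y$ and $T$ with $\max(c_n,d_n)\sim n^{-r}$ and $a_n\sim n^{-r+\gamma}$.
\end{enumerate}
\end{theorem}

For arbitrary Banach spaces, (\ref{class}) is the only restriction on the exponents.

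\begin{theorem}\label{triples}
Suppose $\varkappa_a,\varkappa_c,\varkappa_d>0$. An operator with
$$a_n\sim n^{-\varkappa_a},\qquad c_n\sim n^{-\varkappa_c},\qquad d_n\sim n^{-\varkappa_d}$$
exists if and only if $\max(\varkappa_c,\varkappa_d)-\frac12\le\varkappa_a\le\min(\varkappa_c,\varkappa_d)$.
\end{theorem}

\begin{re}
In terms of operator ideals, Theorem \ref{triples} and (\ref{class}) show that, for $0<u,v<\infty$, the inclusion $\mathscr L^{(c)}_{u,\infty}\cap\mathscr L^{(d)}_{u,\infty}\subset\mathscr L^{(a)}_{v,\infty}$ holds if and only if $\frac1v\le\frac1u-\frac12$.
\end{re}

\section{Sequence spaces and approximation numbers}

\subsection{Operators on random subspaces of $\ell_\infty^m$}

Scalars are real in this subsection and the next. The first lemma is a form of Szarek's mixing alternative, cf.\ \cite{Sz86,MT03}.

\begin{lemma}\label{mix}
Let $B$ be an $m\times m$ matrix, $1\le k\le m/4$ and $\beta>0$. Then one of the following holds.
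\begin{enumerate}
\item[{\rm(i)}] There are orthonormal vectors $\xi_1,\zeta_1,\dots,\xi_k,\zeta_k$ such that $B\xi_i=\alpha_i\xi_i+\beta_i\zeta_i$ with $\alpha_i\in\R$ and $\beta_i\ge\beta$.
\item[{\rm(ii)}] There is $\lambda\in\R$ such that $|By-\lambda y|\le2\beta|y|$ on a subspace of codimension at most $4k$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Suppose (i) fails, and take a maximal family of this kind, with $l<k$ pairs. Let $M$ be the orthogonal complement of all $\xi_i,\zeta_i,B^*\xi_i,B^*\zeta_i$. For a unit vector $y\in M$, both $y$ and $By$ are orthogonal to the family. By maximality,
\begin{equation}\label{almost}
|By-\langle By,y\rangle y|\le\beta.
\end{equation}
Let $e,f\in M$ be orthonormal vectors at which $\langle By,y\rangle$ attains its maximum and its minimum on the unit sphere of $M$. With $y_\pm=(e\pm f)/\sqrt2$, (\ref{almost}) gives
$$\langle Be,e\rangle-\langle Bf,f\rangle=\langle By_+,y_-\rangle+\langle By_-,y_+\rangle\le2\beta.$$
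Hence (ii) holds on $M$, with $\lambda$ the mean of the two extreme values.\qed

\begin{lemma}\label{pos}
Let $M\subset\R^m$ be a subspace of even dimension $l$, and let $E$ be a uniformly distributed subspace of dimension $N\le m/15$. With probability at least $1-Ce^{-clm}$, we have $\dist_2(y,E)\ge|y|/2$ on some subspace of $M$ of dimension $l/2$. Here $c,C>0$ are absolute constants.
\end{lemma}

\noindent{\bf Proof.} Write $E=O^*E_0$ with $O$ uniform in $SO(m)$, and let $P_E$ be the orthogonal projection onto $E$. The function $f(O)=\|P_{E_0}O|_M\|_\HS=\|P_E|_M\|_\HS$ is $1$-Lipschitz in the Hilbert-Schmidt metric, and $\E f^2=lN/m\le l/15$. Concentration on $SO(m)$ \cite{MS86} states that $f>\E f+t$ has probability at most $Ce^{-cmt^2}$. So $f^2\le l/4$ with the required probability. In that event, at most $l/2$ singular values of $P_E|_M$ exceed $2^{-1/2}$.\qed

\medskip
The next proposition is a variant of the theorems on spaces with few operators \cite{Sz86,MT03}. We need to allow an arbitrary second system of functionals in the norm of the domain.

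\begin{prop}\label{few}
Let $N$ be a sufficiently large power of $2$, and $m=16N$. Let $\Gamma$ be an $m\times N$ matrix with independent centred Gaussian entries of variance $1/m$. Let $W$ be a fixed matrix with $N$ columns, at most $3m$ rows and Euclidean operator norm at most $2$. With probability at least $1-Ce^{-cN}$ the following hold.
\begin{enumerate}
\item[{\rm(i)}] $\frac12|x|\le|\Gamma x|\le2|x|$ for all $x\in\R^N$.
\item[{\rm(ii)}] Whenever an $N\times N$ matrix $S$ and a number $t>0$ satisfy
\begin{equation}\label{hyp}
\|\Gamma Sx\|_\infty\le t\max(\|\Gamma x\|_\infty,\|Wx\|_\infty),\qquad x\in\R^N,
\end{equation}
there is $\lambda\in\R$ such that $|Sx-\lambda x|\le CtN^{-1/2}|x|$ on a subspace of codimension at most $N/8$.
\end{enumerate}
All constants are absolute.
\end{prop}

\noindent{\bf Proof.} Property (i) fails with probability at most $2e^{-m/32}$, see \cite{DS01}. Put $k=N/256$ and $\beta=1/30$. Let $0<\tau\le\beta/192$ be an absolute constant, to be fixed in Step 1.

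\smallskip\noindent{\tt Step 1}.\quad Exceptional events. Fix an $m\times m$ matrix $B$ and an $m\times N$ matrix $D$. We attach to them an event $\mathcal B(B,D)$ of probability at most $Ce^{-c_1N^2}$, with $c_1>0$ absolute.

\smallskip\noindent{\tt Substep 1.1}.\quad Suppose $B$ satisfies Lemma \ref{mix}(i). Let $M_1$ and $M_2$ be the matrices with columns $\xi_i$ and $\zeta_i$, and let $\Delta={\rm diag}(\beta_i)$. Write $\Gamma=M_1G+\Gamma'$ with $G=M_1^*\Gamma$. Then $G$ and $\Gamma'$ are independent. Let $Q$ be the orthogonal projection onto $(\ran M_1+\ran\Gamma')^\perp$. It depends only on $\Gamma'$, and $Q\Gamma=0$. We define
$$\mathcal B(B,D)=\big\{\|Q(B\Gamma+D)\|_\HS\le12\tau\sqrt N\big\}.$$
Since $QM_1=0$, we have
\begin{equation}\label{shift}
Q(B\Gamma+D)=QM_2\Delta G+Q(B\Gamma'+D).
\end{equation}
The space $\ran\Gamma'$ is uniformly distributed in $(\ran M_1)^\perp$, which contains $\ran M_2$ and has dimension at least $15N$. By Lemma \ref{pos}, outside an event of probability $Ce^{-ckN}$, the matrix $QM_2\Delta$ has $k/2$ singular values not smaller than $\beta/2$.

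Condition on such a $\Gamma'$, and express (\ref{shift}) in the left singular vectors of $QM_2\Delta$. Then $l=kN/2$ of its entries are independent Gaussian variables, with some means and with variances at least $\beta^2/(4m)$. The unit ball of $\R^l$ has volume at most $(2\pi e/l)^{l/2}$. Bounding the density by its maximum, we find that the conditional probability of $\mathcal B(B,D)$ is at most
$$\Big(\frac{e\cdot144\tau^2N\cdot4m}{l\beta^2}\Big)^{l/2}=(C\tau)^l.$$
We fix $\tau$ so small that this is at most $e^{-l}$.

\smallskip\noindent{\tt Substep 1.2}.\quad Suppose $B$ does not satisfy Lemma \ref{mix}(i). If $D$ has fewer than $12k$ singular values larger than $10\beta$, let $\mathcal B(B,D)$ be empty. Otherwise fix a subspace $M\subset\R^N$ of dimension $12k$ with $|Dx|>10\beta|x|$ for $0\ne x\in M$. Let $\mathcal B(B,D)$ be the event that the conclusion of Lemma \ref{pos} fails for $D(M)$ and $E=\ran\Gamma$.

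\smallskip\noindent{\tt Step 2}.\quad A net which does not depend on $\Gamma$. Adding zero rows, we assume that $W$ has $3m$ rows. Let $\sigma>0$, $s=\lceil\sigma N\rceil$ and $\eta=\tau\sqrt\sigma$. We use Maurey's empirical method. A vector $b\in\R^{4m}$ with $\|b\|_1\le\eta\sqrt N$ is the mean of a random vector with values $\pm\eta\sqrt Ne_i$. The average of $s$ independent copies has mean square distance at most $\eta^2N/s\le\tau^2$ from $b$. The set $\mathcal N$ of all possible averages has at most $(e(8m+s)/s)^s$ elements. We fix $\sigma$ so small that this is at most $e^{c_1N/32}$ for large $N$.

There are at most $e^{c_1N^2/2}$ matrices $(B\ B')$ with rows in $\mathcal N$, where $B$ is $m\times m$ and $B'$ is $m\times3m$. Hence, with the required probability, (i) holds and none of the events $\mathcal B(B,B'W)$ occurs. We fix such a $\Gamma$.

\smallskip\noindent{\tt Step 3}.\quad Proof of (ii). By homogeneity we may take $t=\eta\sqrt N$. Let $\Phi$ be the $4m\times N$ matrix formed by the rows of $\Gamma$ and $W$, so that $\|\Phi\|\le3$. The Hahn-Banach theorem, applied to each coordinate in (\ref{hyp}), gives $\Gamma S=A\Phi$, where the rows of $A$ have $\ell_1$-norm at most $\eta\sqrt N$. Approximating these rows from $\mathcal N$, we obtain
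\begin{equation}\label{rel}
\Gamma S=B\Gamma+D+R,\qquad D=B'W,\qquad\|R\|_\HS\le3\tau\sqrt m=12\tau\sqrt N.
\end{equation}
If $B$ satisfied Lemma \ref{mix}(i), then $Q(B\Gamma+D)=-QR$, and $\mathcal B(B,D)$ would occur. So $B$ satisfies Lemma \ref{mix}(ii) with some $\lambda$. Moreover, $|Rx|\le k^{-1/2}\|R\|_\HS|x|\le\beta|x|$ on a subspace of codimension $k$. Thus (\ref{rel}) yields
\begin{equation}\label{five}
|\Gamma(S-\lambda)x-Dx|\le5\beta|x|
\end{equation}
on a subspace $M_0$ of codimension at most $5k$. In particular, $\dist_2(Dx,\ran\Gamma)\le5\beta|x|$ on $M_0$.

Suppose $D$ had $12k$ singular values larger than $10\beta$. By Substep 1.2 we would have $\dist_2(Dx,\ran\Gamma)>5\beta|x|$ for all nonzero $x$ in a subspace of dimension $6k$. This is impossible, since that subspace meets $M_0$ nontrivially. Hence $|Dx|\le10\beta|x|$ on a subspace of codimension at most $12k$. By (\ref{five}) and (i),
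$$|Sx-\lambda x|\le30\beta|x|=\eta^{-1}tN^{-1/2}|x|$$
on a subspace of codimension at most $17k\le N/8$.\qed

\subsection{A chain of random subspaces}

Let $N_0$ be a large power of $2$, $N_j=2^jN_0$ and $m_j=16N_j$. Put $H_j=\R^{N_j/2}$, $V_j=\R^{N_j/4}$ and
$$K_j=H_{j-1}\oplus V_j\oplus H_j=\R^{N_j},\qquad j\ge1.$$
Let $\Gamma_j:K_j\to\R^{m_j}$ be independent Gaussian matrices as in Proposition \ref{few}. We define $\Lambda$ to be the space of all sequences $z=(z_j)_{j\ge1}$ of the form
\begin{equation}\label{Lam}
z_j=\Gamma_j(h_{j-1},v_j,h_j),\qquad h_j\in H_j,\quad v_j\in V_j.
\end{equation}
Thus neighbouring blocks share a parameter. Let $\Lambda_0$ consist of the finitely supported sequences in $\Lambda$.

For $x=(h_{j-1},v_j,h_j)\in K_j$, let $z(x)\in\Lambda_0$ be the sequence with these three parameters and all others zero. Its $j$th block is $\Gamma_jx$. Its only other nonzero blocks are
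$$W_jx:=\big(\Gamma_{j-1}(0,0,h_{j-1}),\ \Gamma_{j+1}(h_j,0,0)\big),$$
where the first entry is omitted for $j=1$. For $0\le k\le N_j/4$, let $G_{j,k}\subset\R^{m_j}$ be spanned by the images under $\Gamma_j$ of the first $k$ basis vectors of $V_j$. Put $G_j=G_{j,N_j/4}$. Placed in the $j$th block, $G_j$ is a subspace of $\Lambda_0$.

\begin{lemma}\label{choice}
One can fix $N_0$ and the matrices $\Gamma_j$ so that, for every $j$, the pair $\Gamma_j,W_j$ has properties {\rm(i)} and {\rm(ii)} of Proposition \ref{few}, and
\begin{equation}\label{GG}
\dist_\infty(y,G_{j,k})\le\frac C{\sqrt{k+1}}\log\Big(\frac{em_j}{k+1}\Big)|y|,\qquad y\in\R^{m_j},\quad0\le k\le N_j/4.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The matrix $W_j$ is independent of $\Gamma_j$ and has at most $3m_j$ rows. Its norm is at most $2$ if $\Gamma_{j-1}$ and $\Gamma_{j+1}$ have property (i). So the first requirement fails for some $j$ with probability at most $C\sum_je^{-cN_j}$.

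Let $G\subset\R^m$ be a uniformly distributed subspace of dimension $k$. The theorem of Garnaev and Gluskin \cite{GG84}, see also \cite[Chs.~9, 10]{FR13}, states that with probability at least $1-Ce^{-ck}$,
$$|u|\le C\big(k^{-1}\log(em/k)\big)^{1/2}\|u\|_1\quad\text{for all }u\perp G.$$
Since $\dist_\infty(y,G)=\max\{\langle y,u\rangle:u\perp G,\ \|u\|_1\le1\}$, this gives (\ref{GG}). We use it only for $k\ge(\log m_j)^2$. For smaller $k$, (\ref{GG}) follows from $\|y\|_\infty\le|y|$. The sum of all the failure probabilities is less than $1$ if $N_0$ is large.\qed

\medskip
From now on the $\Gamma_j$ are fixed in this way. By (i), the parameters in (\ref{Lam}) are determined by $z$. The following inequality is the main point of the construction.

\begin{prop}\label{chain}
Let $J\ge1$ and $t_j>0$. Suppose a linear map $L:\Lambda_0\to\Lambda$ has rank at most $N_J/2$ and satisfies
\begin{equation}\label{tj}
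\sup_j\|(z-Lz)_j\|_\infty\le\sum_jt_j\|z_j\|_\infty,\qquad z\in\Lambda_0.
\end{equation}
Then $\sum_{j=1}^{J+1}2^{-j/2}t_j\ge c$, where $c>0$ is an absolute constant.
\end{prop}

\noindent{\bf Proof.} Put $A=\id-L$ and $t_0=0$. Since $A$ takes values in $\Lambda$, we can define $S_j:K_j\to K_j$ by $(Az(x))_j=\Gamma_jS_jx$. By (\ref{tj}), $S_j$ satisfies (\ref{hyp}) with $t=t_{j-1}+t_j+t_{j+1}$. So there are $\lambda_j\in\R$ and subspaces $M_j\subset K_j$ of codimension at most $N_j/8$ such that
\begin{equation}\label{scal}
|S_jx-\lambda_jx|\le\varepsilon_j|x|\quad\text{on }M_j,\qquad\varepsilon_j=C2^{-j/2}(t_{j-1}+t_j+t_{j+1}).
\end{equation}

The space $H_j$ lies in both $K_j$ and $K_{j+1}$, and its dimension $N_j/2$ exceeds $N_j/8+N_{j+1}/8$. Hence it contains a unit vector $x$ which belongs to both $M_j$ and $M_{j+1}$. The $H_j$-components of $S_jx$ and $S_{j+1}x$ coincide, since both are the parameter $h_j$ of $Az(x)$. Thus $\langle S_jx,x\rangle=\langle S_{j+1}x,x\rangle$, and (\ref{scal}) gives
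$$|\lambda_j-\lambda_{j+1}|\le\varepsilon_j+\varepsilon_{j+1}.$$

By the rank assumption, some unit vector $x\in M_J$ has $Lz(x)=0$. Then $S_Jx=x$, so $|\lambda_J-1|\le\varepsilon_J$. At the other end,
$$|S_1x|\le2\sqrt{m_1}\,\|\Gamma_1S_1x\|_\infty\le4\sqrt{m_1}\,(t_1+t_2)|x|,$$
so $|\lambda_1|\le C\varepsilon_1$. Adding these estimates yields $1\le C\sum_{j\le J}\varepsilon_j$.\qed

\subsection{$s$-Numbers of the restricted embeddings}

Let $\Lambda^\rho_{p,q}$ be the Banach space of all $z\in\Lambda$ for which the norm $\|(2^{j\rho}\|z_j\|_p)_j\|_q$ is finite. In the complex case, $\Lambda$ is replaced by $\Lambda+i\Lambda$.

\begin{prop}\label{seq}
Suppose $2\le p_1,p_2\le\infty$ and $1\le q_1,q_2\le\infty$. Set
$$\kappa=\rho-\Big(\frac1{p_2}-\frac1{p_1}\Big)_+,\qquad\nu=\rho-\frac12+\frac1{p_1},$$
and assume $\kappa>0$. Then $\id:\Lambda^\rho_{p_1,q_1}\to\Lambda^0_{p_2,q_2}$ has the following properties.
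\begin{enumerate}
\item[{\rm(i)}] $a_n\sim n^{-\nu}$ if $\nu>0$, and $a_n\sim1$ if $\nu<0$.
\item[{\rm(ii)}] $\max(c_n,d_n)\lesssim n^{-\kappa}$.
\item[{\rm(iii)}] If $p_1\le p_2$ and $\rho>\theta/p_2$, with $\theta$ as in Theorem \ref{sob}, then $c_n\sim n^{-\rho}$ and $d_n\sim n^{-\rho-\frac1{p_1}+\frac1{p_2}}$.
\end{enumerate}
\end{prop}

\noindent{\bf Proof.} For the upper estimates we may treat real and imaginary parts separately. By monotonicity it suffices to prove them for $n=C2^J$. Let $z$ lie in the unit ball of $\Lambda^\rho_{p_1,q_1}$.

\smallskip\noindent{\tt Step 1}.\quad Preparations. By H\"older's inequality,
\begin{equation}\label{tail}
\sum_{j>J}\|z_j\|_{p_2}\lesssim2^{-J\kappa}.
\end{equation}
Let $\Pi_Jz\in\Lambda_0$ be obtained by replacing the parameters $v_j,h_j$ with $j>J$ by zero. Then $\Pi_J$ is linear and has rank $\lesssim2^J$. The sequence $\Pi_Jz$ agrees with $z$ in the blocks $j\le J$, and vanishes for $j>J+1$. Its block $J+1$ is $b=\Gamma_{J+1}(h_J,0,0)$, and
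\begin{equation}\label{bdry}
|b|\le4|z_J|\lesssim2^{J(\frac12-\frac1{p_1})}2^{-J\rho}=2^{-J\nu}.
\end{equation}

\smallskip\noindent{\tt Step 2}.\quad Proof of (i). Since $p_2\ge2$, we have $\nu\le\kappa$ and $\|b\|_{p_2}\le|b|$. So $\|\id-\Pi_J\|\lesssim2^{-J\nu}$. Together with $a_n\le\|\id\|$, this gives the upper estimates.

Conversely, let $L$ have rank less than $n$, and let $J\ge1$ be minimal with $N_J\ge4n$. On real sequences, $z\mapsto{\rm Re}\,Lz$ has rank at most $2n$. It satisfies (\ref{tj}) with $t_j=\|\id-L\|\,2^{j\rho}m_j^{1/p_1}$. Proposition \ref{chain} gives
$$\|\id-L\|\sum_{j=1}^{J+1}2^{j\nu}\ge c,$$
and both lower estimates follow.

\smallskip\noindent{\tt Step 3}.\quad Proof of (ii). For $c_n$, restrict to the subspace $z_1=\dots=z_J=0$ and use (\ref{tail}). For $d_n$, we approximate from $\ran\Pi_J+G_{J+1}$. By (\ref{GG}) and (\ref{bdry}), there is $g\in G_{J+1}$ with
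\begin{equation}\label{corr}
\|b-g\|_{p_2}\lesssim2^{J(\frac1{p_2}-\frac12)}|b|\lesssim2^{-J(\rho+\frac1{p_1}-\frac1{p_2})}\le2^{-J\kappa}.
\end{equation}
The error $z-\Pi_Jz+g$ is the tail $(z_j)_{j>J}$ minus $b-g$. Now (\ref{tail}) and (\ref{corr}) apply.

\smallskip\noindent{\tt Step 4}.\quad The estimates from above in (iii). Only $d_n$ with $p_1<p_2$ remains. Let $y\in\R^{m_j}$ with $\|y\|_{p_1}\le1$. Write $y=y'+y''$, where $y'$ contains the entries of modulus larger than $t$. Then $|y'|\le t^{1-p_1/2}$ and $\|y''\|_{p_2}\le t^{1-p_1/p_2}$. We apply (\ref{GG}) to $y'$ and choose $t$ to balance the two errors. This gives
\begin{equation}\label{inter}
\dist_{p_2}(y,G_{j,k})\lesssim\Big(\frac{m_j^{1/p_2}}{\sqrt{k+1}}\log\frac{em_j}{k+1}\Big)^\theta.
\end{equation}
Take $0<\varepsilon<\rho-\theta/p_2$ and $k_j=\lfloor2^{J-\varepsilon(j-J)}\rfloor$ for $j>J$, so that $\sum_jk_j\lesssim2^J$. We add the spaces $G_{j,k_j}$ to the subspace of Step 3. By (\ref{inter}), they approximate the tail with error at most
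$$C\sum_{j>J}2^{-j\rho}\Big(2^{\frac j{p_2}-\frac J2+\frac\varepsilon2(j-J)}(j-J)\Big)^\theta\lesssim2^{-J(\rho+\frac1{p_1}-\frac1{p_2})}.$$
By (\ref{corr}), the remaining error has the same bound.

\smallskip\noindent{\tt Step 5}.\quad The estimates from below in (iii). Let $j\ge1$ be minimal with $\dim G_j\ge2n$. On $G_j$ we have $\|y\|_{p_2}\ge m_j^{1/p_2-1/p_1}\|y\|_{p_1}$. The theorem on the widths of a ball \cite[Ch.~II]{Pin85} therefore gives $d_n\ge2^{-j\rho}m_j^{1/p_2-1/p_1}$.

A subspace of codimension less than $n$ meets $G_j$ in a space of dimension at least $n$. The orthogonal projection $P$ onto this space has a diagonal entry $P_{ii}\ge n/m_j$. The vector $y=Pe_i$ then satisfies
$$\|y\|_{p_2}\ge P_{ii}\ge(n/m_j)^{1/2}|y|\ge c\|y\|_{p_1}.$$
Hence $c_n\ge c2^{-j\rho}$. Since $2^j\sim n$, the proof is finished.\qed

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{type}}

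It suffices to treat real scalars. For (i), we regard complex spaces as real ones, and replace a real-linear approximant $L$ by $x\mapsto\frac12(Lx-iL(ix))$. For (ii), we complexify the real example.

For an operator $u$ from a Hilbert space into a Banach space, put
$$\ell(u)=\sup\Big(\E\Big\|\sum_ig_iue_i\Big\|^2\Big)^{1/2}.$$
Here the $g_i$ are independent standard Gaussian variables, and $(e_i)$ runs over the finite orthonormal systems. We have $\|u\|\le\ell(u)$ and $\ell(uR)\le\ell(u)\|R\|$. Chevet's inequality \cite[\S43]{TJ89} states that, for $u:\ell_2^N\to Y$, $v:X\to\ell_2^s$ and a standard Gaussian $N\times s$ matrix $G$,
\begin{equation}\label{chevet}
\E\|uGv\|\le C\big(\ell(u)\|v\|+\|u\|\ell(v^*)\big).
\end{equation}
The following lemma is a form of the random method of \cite{Gl83,GKS87}.

\begin{lemma}\label{random}
Let $H$ be a Hilbert space, $v:X\to H$ bounded and $u:H\to Y$ compact. Then
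$$a_{s+1}(uv)\le C\Big(\frac{\ell(u)\|v\|+\|u\|\ell(v^*)}{\sqrt s}+\frac{\ell(u)\ell(v^*)}s\Big).$$
\end{lemma}

\noindent{\bf Proof.} The operator $u$ is a norm limit of operators $uP$, with $P$ an orthogonal projection of finite rank. So we may assume $H=\ell_2^N$. Let $G,G'$ be independent standard Gaussian $N\times s$ matrices. The operator $L=s^{-1}uGG^*v$ has rank at most $s$ and mean $uv$. The matrices $A=(G+G')/\sqrt2$ and $B=(G-G')/\sqrt2$ are again independent and standard Gaussian, and $GG^*-G'G'^*=AB^*+BA^*$. Jensen's inequality and (\ref{chevet}) give
$$\E\|L-uv\|\le\frac2s\,\E\|uAB^*v\|\le\frac Cs\big(\ell(u)\,\E\|B^*v\|+\|u\|\,\E\,\ell(v^*B)\big).$$
By (\ref{chevet}) again, $\E\|B^*v\|\le C(\sqrt s\|v\|+\ell(v^*))$. Finally, $\E\,\ell(v^*B)^2=s\,\ell(v^*)^2$.\qed

\medskip
We turn to (i), and assume $\max(c_n(T),d_n(T))\le n^{-r}$. Fix $s=2^J$, $J\ge1$, and put $\varepsilon=\frac12(r-\frac12)$. The constants below do not depend on $J$.

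\smallskip\noindent{\tt Step 1}.\quad Two factorizations through Hilbert spaces. Choose subspaces $\{0\}=E_0\subset E_1\subset\cdots\subset Y$ with $\dim E_j\le2^{j+1}$ and $\dist(Tx,E_j)\le2^{1-jr}\|x\|$. For $\|x\|\le1$ we then have $Tx=\sum_{j\ge1}y_j$, where $y_j\in E_j$ and $\|y_j\|\lesssim2^{-jr}$.

Let $u_j:\ell_2^{\dim E_j}\to E_j$ map the unit ball onto the ellipsoid of minimal volume containing the unit ball of $E_j$. John's theorem \cite{TJ89} gives $\id=\sum_i\omega_i\,\xi_i\otimes\xi_i$ with $|\xi_i|=\|u_j\xi_i\|=1$, $\omega_i>0$ and $\sum_i\omega_i=\dim E_j$. The vector $\sum_i\sqrt{\omega_i}\,g_i\xi_i$ is standard Gaussian. Since $Y$ has type 2, it follows that $\ell(u_j)\lesssim2^{j/2}$.

On $\mathcal H_1=(\bigoplus_j\ell_2^{\dim E_j})_2$ define
$$U_1(\zeta_j)_j=\sum_j2^{-jr+\varepsilon|j-J|}u_j\zeta_j.$$
The $j$th summand has $\ell$-norm $\lesssim2^{-2\varepsilon j+\varepsilon|j-J|}$, so $U_1$ is compact. For $\|x\|\le1$, the expansion above gives $Tx=U_1\zeta$ with $|\zeta_j|\lesssim2^{-\varepsilon|j-J|}$. Let $V_1x$ be the preimage of $Tx$ of least norm, which is linear in $x$. Let $P_1$ be the projection onto the first $J$ summands, of rank at most $4s$. Then
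\begin{equation}\label{f1}
T=U_1V_1,\quad\|V_1\|\lesssim1,\quad\|U_1\|\lesssim s^\varepsilon,\quad\ell(U_1(\id-P_1))\lesssim s^{\frac12-r}.
\end{equation}

By (\ref{dual}), the same construction applies to $T^*$. It gives $T^*=UV$ with $U:\mathcal H_2\to X^*$, and a projection $P_2$ of rank at most $4s$. Put $V_2=U^*|_X$. Then $V_2^*=U$ and $\|Tx\|\lesssim|V_2x|$. Hence there is $U_2:\mathcal H_2\to Y$ with
\begin{equation}\label{f2}
T=U_2V_2,\quad\|U_2\|\lesssim1,\quad\|V_2\|\lesssim s^\varepsilon,\quad\ell(V_2^*(\id-P_2))\lesssim s^{\frac12-r}.
\end{equation}

\smallskip\noindent{\tt Step 2}.\quad Spectral splitting. Put $\mathcal Vx=(V_1x,V_2x)$. Let $\mathcal G$ be the closure of $\mathcal V(X)$ in $\mathcal H_1\oplus\mathcal H_2$, with coordinate maps $\pi_i:\mathcal G\to\mathcal H_i$. Then $U_1\pi_1=U_2\pi_2$. The operator $B=\pi_2^*\pi_2$ on $\mathcal G$ satisfies $0\le B\le\id$, and $\pi_1^*\pi_1=\id-B$.

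For an interval $I\subset[0,\infty]$, let $Q_I$ be the spectral projection of $B$ for the set $\{\lambda:(\lambda/(1-\lambda))^{1/2}\in I\}$. Since $Q_I$ commutes with $B$, the spaces $\pi_i(\ran Q_I)$ and $\pi_i(\ker Q_I)$ are orthogonal. In particular,
\begin{equation}\label{orth}
|\pi_iQ_I\mathcal Vx|\le|V_ix|,\qquad i=1,2.
\end{equation}
For $0\ne g\in\ran Q_I$, the ratio $|\pi_2g|/|\pi_1g|$ lies in the closure of $I$. Put
$$T_I=U_1\pi_1Q_I\mathcal V=U_2\pi_2Q_I\mathcal V.$$
Then $T=\sum_IT_I$ for every finite partition of $[0,\infty]$ into intervals. By (\ref{f1})--(\ref{orth}),
\begin{align*}
\|T_I\|&\le\|U_2\|\,s^{-r}\|V_1\|\lesssim s^{-r}&&\text{for }I=[0,s^{-r}),\\
\|T_I\|&\le\|U_1\|\,s^{-r-2\varepsilon}\|V_2\|\lesssim s^{-r}&&\text{for }I=[s^{r+2\varepsilon},\infty].
\end{align*}
We split the remaining range into $O(\log s)$ intervals $I\subset[t,2t]$ with $t\ge s^{-r}$.

\smallskip\noindent{\tt Step 3}.\quad The estimate for one interval $I\subset[t,2t]$. The space $\mathcal K_I=\pi_2(\ran Q_I)$ is closed in $\mathcal H_2$. The map $R=\pi_1(\pi_2|_{\ran Q_I})^{-1}:\mathcal K_I\to\mathcal H_1$ has norm at most $1/t$. The vector $\pi_2Q_I\mathcal Vx$ is the orthogonal projection of $V_2x$ onto $\mathcal K_I$, and by (\ref{orth}) its norm is at most $2t|V_1x|$. The subspace
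$$\mathcal K=\{h\in\mathcal K_I:\ P_1Rh=0,\ P_2h=0\}$$
has codimension at most $8s$ in $\mathcal K_I$. With $P_{\mathcal K}$ the orthogonal projection onto $\mathcal K$, put
$$v=P_{\mathcal K}V_2,\qquad u=U_2|_{\mathcal K}=U_1(\id-P_1)R|_{\mathcal K}.$$
Then $T_I-uv$ has rank at most $8s$, and $v^*=V_2^*(\id-P_2)|_{\mathcal K}$. From (\ref{f1}) and (\ref{f2}) we get
$$\|u\|\lesssim1,\qquad\|v\|\lesssim t,\qquad\ell(u)\lesssim t^{-1}s^{\frac12-r},\qquad\ell(v^*)\lesssim s^{\frac12-r}.$$
Lemma \ref{random} yields $a_{9s+1}(T_I)\lesssim s^{-r}+t^{-1}s^{-2r}\lesssim s^{-r}$.

Summing over the intervals, we obtain $a_n(T)\lesssim s^{-r}\log s$ for $n\ge Cs\log s$. The choice $s\sim n/\log n$ proves (i).

\smallskip\noindent{\tt Step 4}.\quad A finite-dimensional example for (ii). Let $K=2^i$, $i\ge2$, and $D=K^{1/(4r)}$. Let $k$ be the least power of $2$ with $k^{1/8}\ge D\sqrt K$. Put $\tau=k^{-1/4}$ and $\lambda=\tau/\sqrt K$. Let $N$ be the least power of $2$ with $N\ge(D/\lambda)^4$. Then $kK$ divides $N$, and $N\le K^C$ with $C=C(r)$.

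Let $Y_i$ be $\R^N$ with the norm $\max(\|y\|_8,\lambda|y|)$. Let $U:\ell_{4/3}^N\to Y_i$ be block diagonal, with orthogonal $k\times k$ blocks whose entries are $\pm k^{-1/2}$. Interpolation gives $\|Ux\|_4\le\tau\|x\|_{4/3}$, so $\|U\|\le\tau$. We claim that
\begin{equation}\label{ex}
\max(c_n(U),d_n(U))\lesssim\lambda(N/n)^r\quad\text{for all }n,\qquad a_{N/K}(U)\ge\lambda\sqrt K/4.
\end{equation}

The first estimate is trivial for $n>N$, and follows from $\|U\|\le\tau$ for $n\le N/D^2$. In between we use the inequality $d_n(u)\le C\ell(u)/\sqrt n$ of Pajor and Tomczak-Jaegermann \cite{PT86}. It gives
$$c_n(U)\le d_n(\id:\ell_2^N\to\ell_4^N)\lesssim DN^{-1/4}\le\lambda,\qquad d_n(\id:\ell_2^N\to Y_i)\lesssim\frac{N^{1/8}+\lambda\sqrt N}{\sqrt n}\lesssim\lambda D.$$
If $\|x\|_{4/3}\le1$, splitting at the height $D^{-3}$ gives $x=x'+x''$ with $\|x'\|_1\le D$, $|x'|\le1$ and $|x''|\le1/D$. The norm of $Ux'$ in $Y_i$ is at most $\max(Dk^{-3/8},\lambda)=\lambda$. Hence $d_n(U)\lesssim\lambda$.

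Now let $L$ have rank less than $N/K$, and put $a=\|U-L\|$. The rows of $U$ have $\ell_{4/3}$-norm $1/\tau$, so $\tr((U-L)U^*)\le Na/\tau$. The columns of $L$ have Euclidean norm at most $1+a/\lambda$, so
$$\tr(LU^*)\le(N/K)^{1/2}\|L\|_\HS\le N(K^{-1/2}+a/\tau).$$
The two traces add up to $N$. Therefore $a\ge\tau/4$, and (\ref{ex}) is proved.

\smallskip\noindent{\tt Step 5}.\quad Proof of (ii). Put $T_i=i^{-2}\lambda^{-1}N^{-r}U$, and let $T=\bigoplus_{i\ge2}T_i$ act from $X=\ell_{4/3}$ to $Y=(\bigoplus_iY_i)_8$. Both $X^*$ and $Y$ have type 2. Subadditivity with the indices $\lceil n/i^2\rceil$ gives
$$\max(c_n(T),d_n(T))\lesssim n^{-r}\sum_ii^{2r-2}\lesssim n^{-r}.$$
For $n=N/K\le K^C$, (\ref{ex}) gives $a_n(T)\ge\frac14i^{-2}K^{\frac12-r}n^{-r}$. This proves (ii).\qed

\subsection{Proof of Theorem \ref{sob}}

Take a compactly supported orthonormal wavelet basis of sufficient smoothness. Let $\psi_{l,k}(x)=2^{ld/2}\psi(2^lx-k)$, $l\ge0$, $k\in\mathbb Z^d$, be the elements generated by one of its wavelets $\psi$. We use the wavelet isomorphism of Haroske and Triebel \cite{HT05}, see also \cite[Sect.~3.1]{ZF}. For $f=\sum_{l,k}2^{-l(s_2+d/2-d/p_2)}\lambda_{l,k}\psi_{l,k}$, it gives
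\begin{align*}
\|f\,|\,B^{s_2}_{p_2,q}(\R^d)\|&\sim\big\|\big(\|(\lambda_{l,k})_k\|_{p_2}\big)_l\big\|_q,\\
\|f\,|\,B^{s_1}_{p_1,q}(\R^d,w_\alpha)\|&\sim\big\|\big(\|(2^{l\delta}w_\alpha(2^{-l}k)\lambda_{l,k})_k\|_{p_1}\big)_l\big\|_q.
\end{align*}

Put $l_j=\lfloor j/d\rfloor+l_0$. If $l_0$ is large, we can choose disjoint sets $\Omega_j$ of cardinality $m_j$ with
\begin{align*}
\Omega_j&\subset\{(l_j,k):|k|\le2^{l_j}\}&&\text{if }\delta\le\alpha,\\
\Omega_j&\subset\{(0,k):2^{l_j-1}<|k|\le2^{l_j}\}&&\text{if }\delta>\alpha.
\end{align*}
In both cases $2^{l\delta}w_\alpha(2^{-l}k)\sim2^{j\rho}$ on $\Omega_j$, where $\rho=\mu/d$.

Let $Z$ consist of the $f\in A^{s_2}_{p_2,q_2}(\R^d)$ of the above form for which $\lambda$ vanishes outside $\bigcup_j\Omega_j$ and $(\lambda|_{\Omega_j})_j\in\Lambda$. This is a system of linear equations, each involving finitely many wavelet coefficients. Hence $Z$ is closed. Since $B^s_{p,1}\hookrightarrow A^s_{p,q}\hookrightarrow B^s_{p,\infty}$, with or without the weight, identifying $f$ with its coefficients gives
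$$\Lambda^\rho_{p_1,1}\hookrightarrow A^{s_1}_{p_1,q_1}(\R^d,w_\alpha)\cap Z\hookrightarrow\Lambda^\rho_{p_1,\infty},\qquad\Lambda^0_{p_2,1}\hookrightarrow Z\hookrightarrow\Lambda^0_{p_2,\infty}.$$
So (\ref{emb}) factors through $\id:\Lambda^\rho_{p_1,\infty}\to\Lambda^0_{p_2,1}$, and $\id:\Lambda^\rho_{p_1,1}\to\Lambda^0_{p_2,\infty}$ factors through (\ref{emb}). The theorem follows from parts (i) and (iii) of Proposition \ref{seq}.\qed

\subsection{Proof of Theorem \ref{sq}}

A space in $SQ_p$ has type $\min(p,2)$, and its dual belongs to $SQ_{p'}$. Hence it has cotype $\max(p,2)$.

If $p_1<2<p_2$, then (i) follows from Theorem \ref{type}. Let $p_1\ge2\ge p_2$. By the theorems of Kwapie\'n and Maurey \cite{Pis86,TJ89}, the restriction of $T$ to a subspace $M$ has an extension $S:X\to Y$ with $\|S\|\le C\|T|_M\|$. The rank of $T-S$ is at most the codimension of $M$, so $a_n\lesssim c_n$.

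For the other cases we use a known estimate of projection constants. In a space of type $p$ and cotype $q$, every $n$-dimensional subspace is the range of a projection of norm at most $Cn^{1/p-1/q}$, see \cite{Ko86,TJ89}. Applying this in $Y$ and in $X^*$, we get
\begin{equation}\label{proj}
a_n\lesssim n^{|\frac1{p_2}-\frac12|}d_n,\qquad a_n\lesssim n^{|\frac1{p_1}-\frac12|}c_n.
\end{equation}
This completes (i).

If $\gamma=0$, a diagonal operator on $\ell_2$ proves (ii), since $\ell_2\in SQ_p$ for all $p$. Let $p_1,p_2>2$. In Proposition \ref{seq} take $q_1=p_1$, $q_2=p_2$ and $\rho=r+(\frac1{p_2}-\frac1{p_1})_+$. The two spaces are isometric to subspaces of $\ell_{p_1}$ and $\ell_{p_2}$, and we have $\kappa=r$ and $\nu=r-\gamma>0$. Thus $a_n\sim n^{-r+\gamma}$ and $\max(c_n,d_n)\lesssim n^{-r}$. The reverse of the last estimate follows from (\ref{proj}). If $p_1,p_2<2$, we take the adjoint of the example for $(p_2',p_1')$ and use (\ref{dual}).\qed

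\subsection{Proof of Theorem \ref{triples}}

The condition is necessary by (\ref{class}). To prove sufficiency we may assume $\varkappa_c\le\varkappa_d$, in view of (\ref{dual}). Choose $2\le p\le\infty$ with $\frac12-\frac1p=\varkappa_d-\varkappa_a$. By Proposition \ref{seq}, the decay exponents of $(a_n,c_n,d_n)$ are
\begin{align*}
&(\varkappa_a,\varkappa_d,\varkappa_d)&&\text{for }T_1=\id:\Lambda^{\varkappa_d}_{p,2}\to\Lambda^0_{p,2},\\
&(\varkappa_c,\varkappa_c,\varkappa_c+\tfrac12)&&\text{for }T_2=\id:\Lambda^{\varkappa_c}_{2,2}\to\Lambda^0_{\infty,2}.
\end{align*}
For each of the three numbers,
$$\max(s_n(T_1),s_n(T_2))\le s_n(T_1\oplus T_2),\qquad s_{2n-1}(T_1\oplus T_2)\le s_n(T_1)+s_n(T_2).$$
Since $\varkappa_a\le\varkappa_c\le\varkappa_d\le\varkappa_c+\frac12$, the operator $T_1\oplus T_2$ has the required exponents.\qed

\begin{re}
Three points are not settled here: the optimal power of the logarithm in Theorem \ref{type}, the borderline $r=\frac12$ in that theorem, and the loss for operators between the full spaces $L_{p_1}$ and $L_{p_2}$ when $p_1$ and $p_2$ lie on the same side of $2$. The extremal operators in Theorem \ref{sq} act between proper subspaces or quotients.
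\end{re}

\end{document}
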